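# The Partial Constraint Satisfaction Problem: Every Non-trivial Facet Lifts to a Hard Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the facets of the partial constraint satisfaction polytope that arise by copying domain values. Fix a constraint graph and any non-trivial facet, and lift this facet in all possible ways to domains of size $d$. We prove that separating the resulting class is strongly NP-complete. The relaxation it defines has extension complexity $2^{\Theta(d)}$, although the polytope itself has a formulation of polynomial size. For every fixed $\varepsilon>0$, separation remains NP-hard when the class is enlarged by any valid inequalities lifted from domains of size at most $d^{1-\varepsilon}$. For the cycle and clique-cycle inequalities, every enlargement by valid inequalities lifted from domains of size at most $k$ has extension complexity $2^{\Omega(d/k)}$. The proofs rest on a product theorem that holds exactly for the non-trivial facets.

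## 1 The separation problem for lifted facets

An instance of the partial constraint satisfaction problem (PCSP) consists of a connected graph $G=(V,E)$, a finite domain for each vertex, and penalties on values and on pairs of values at adjacent vertices. One value has to be chosen per vertex at least total penalty.

The main theorem of Koster, van Hoesel and Kolen [11] says that a non-trivial facet of the PCSP polytope remains a facet when a domain value is duplicated together with its coefficients. One small facet thus yields exponentially many facets for large domains, which we call its *lifts*. Their cycle and clique-cycle inequalities arise in this way from domains of size two. They end by raising the separation problem for these two classes.

One may hope that these classes can be separated efficiently, or that some other facet gives a tractable class. Failing that, one may hope for a tractable superclass lifted from somewhat larger domains. Passing to a superclass has worked for other polytopes, see for instance [12]. We show that all three hopes fail unless P = NP. Let $G$ be fixed, let $F$ be any fixed non-trivial facet, and lift $F$ to domains that all have size $d$.

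1. Separating the lifts of $F$ is strongly NP-complete, and the relaxation they define has extension complexity $2^{\Theta(d)}$. Under the Exponential Time Hypothesis (ETH), enumeration of the lifts is optimal up to the constant in the exponent (Theorem 4.1).
2. For fixed $\varepsilon>0$, it is NP-hard to distinguish points that violate a lift of $F$ from points that satisfy *all* valid inequalities lifted from domains of size at most $d^{1-\varepsilon}$ (Theorem 4.2).
3. Adding any valid inequalities lifted from domains of size at most $k$, where $k$ is at least the domain size of $F$, leaves the extension complexity at $2^{\Omega(\sqrt d/k)}$. For the cycle and clique-cycle inequalities the bound is $2^{\Omega(d/k)}$ (Theorem 4.3 and Corollary 5.1).

Since $G$ is fixed, the PCSP polytope has only $d^{|V|}$ vertices. It therefore has a polynomial-size extended formulation and a polynomial-time separation algorithm. So the exponent $1-\varepsilon$ cannot be replaced by $1$ unless P = NP, and the hardness is not inherited from the optimization problem. It comes entirely from insisting on lifted inequalities.

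We know of no earlier hardness proof for this separation problem, even for the 3-cycle inequalities. The polyhedral study of [11] is continued in Koster's thesis [10]. Sontag and Jaakkola [15] separate cycle inequalities in polynomial time when the admissible partitions of the domains are listed in the input. Sontag, Choe and Li [14] prove NP-hardness of a different problem, the choice of the cycle that most improves a dual bound. Their reduction is from Hamiltonian cycle and needs a growing graph. Bärmann, Martin and Schneider [2] observe that copying on only one side of a bipartite graph can be separated in polynomial time. Pironio [13] extends the lifting theorem to multipartite Bell inequalities and notes that the 4-cycle inequality is the CHSH inequality.

Section 2 contains the definitions and three properties of non-trivial facets. The product theorem is proved in Section 3 and the lower bounds in Section 4. Section 5 treats the two classes of [11], and Section 6 lists what remains open.

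## 2 Formulation, Lifts and Non-trivial Facets

Throughout, $G$ is a fixed connected graph. Given domains $D=(D_v)_{v\in V}$, a *solution* is an element $\xi$ of $\prod_v D_v$. Its incidence vector $[\xi]$ has entries $y(v,a)=1$ if $\xi_v=a$, and $x(v,a,w,b)=1$ if $vw\in E$ and $(\xi_v,\xi_w)=(a,b)$. All other entries are zero. Let $L(D)$ be the linear space defined by

$$\sum_{b\in D_w}x(v,a,w,b)=y(v,a)\qquad\text{for all adjacent } v,w \text{ and all } a\in D_v .$$

We denote its elements by $x$, since the $y$-entries are determined. The *mass* $\sum_a y(v,a)$ does not depend on $v$. The linear relaxation $P(D)$ consists of the non-negative vectors in $L(D)$ of mass one, and the PCSP polytope $X(D)$ is the convex hull of the incidence vectors. We write $\bar x$ for $x$ divided by its mass. A non-negative combination of incidence vectors is called *realizable*.

By [11, Theorem 2.1] the incidence vectors span $L(D)$. Hence each linear inequality on $P(D)$ can be written as $\langle\Phi,x\rangle\ge0$, where the linear form is determined by the *slack* $\Phi(\xi)=\langle\Phi,[\xi]\rangle$. The slacks are exactly the *pairwise* functions

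$$\Phi(\xi)=\sum_{vw\in E}\Phi_{vw}(\xi_v,\xi_w).$$

We identify an inequality with its slack, so $\Phi$ is valid if and only if $\Phi\ge0$. By a *facet* we mean the slack $F$ of a facet-defining inequality, scaled to take integer values. Its *roots* are the solutions with $F(\xi)=0$. It is *trivial* if it is equivalent to some inequality $x(v,a,w,b)\ge0$.

Given surjections $f_v:D'_v\to D_v$, the function $F\circ f$ is a *lift* of $F$. The lifts of a non-trivial facet are facets [11, Theorem 3.2]. Two values $a,a'$ of $v$ are *copies* for $\Phi$ if $\Phi(a,\zeta)=\Phi(a',\zeta)$ for all assignments $\zeta$ to $V\setminus\{v\}$. The *width* of $\Phi$ is the largest number of classes of copies at a vertex. Thus $\Phi$ is lifted from domains of size at most $k$ exactly when its width is at most $k$.

When all domains have size $d$ we write $P_d$ and $X_d$. For a set $\mathcal F$ of facets, each with its own domains of size at most $d$, put

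$$R_d(\mathcal F)=\{x\in P_d : x \text{ satisfies all lifts of members of }\mathcal F\},$$

$$R_d^k=\{x\in P_d : x \text{ satisfies all valid inequalities of width at most } k\}.$$

If $F$ has width at most $k$, then $X_d=R_d^d\subseteq R_d^k\subseteq R_d(F)\subseteq P_d$. The *extension complexity* $\mathrm{xc}(K)$ is the least number of inequalities describing a polyhedron that projects onto $K$.

A *mixed difference* of a pairwise function $\Phi$ on the edge $vw$ is a number

$$\Phi(a',b',\zeta)-\Phi(a',b,\zeta)-\Phi(a,b',\zeta)+\Phi(a,b,\zeta),$$

with $a,a'\in D_v$ and $b,b'\in D_w$. Only $\Phi_{vw}$ contributes, so the remaining values $\zeta$ do not matter. An edge is *active* if some mixed difference on it is non-zero. A trivial facet has at most one active edge.

**Lemma 2.1** *Let $F$ be a non-trivial facet with root set $T$.*

*(i) Every pairwise function that vanishes on $T$ is a multiple of $F$.*

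*(ii) For every edge $vw$, each pair in $D_v\times D_w$ occurs in a root.*

*(iii) The active edges of $F$ contain a cycle.*

**Proof.** The roots span a hyperplane of $L(D)$, which gives (i). If a pair occurred in no root, its indicator function would be a positive multiple of $F$, and $F$ would be trivial. This gives (ii).

The term of an inactive edge is a sum of two functions of one vertex each. So if (iii) fails, $F$ is a sum of terms on the vertices and edges of a spanning tree. Take a leaf $v$ with neighbour $w$, and let $g(a,b)$ be the sum of the terms involving $v$. Set aside the non-negative function $g(a,b)-\min_{a'}g(a',b)$, add $\min_{a'}g(a',b)$ to the term of $w$, and delete $v$. Repeat until one vertex remains. Its term is the minimum of $F$ over the values of all other vertices, so it is non-negative as well.

Thus $F$ is a non-negative combination of indicator functions of pairs on edges. By (ii) all coefficients vanish, a contradiction. ∎

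## 3 The product theorem

In this section $F$ is a non-trivial facet with domains $D$ and root set $T$. Give each vertex the domain $D_v^m$. A solution is then an $m$-tuple $(\xi^1,\dots,\xi^m)$ of solutions for $D$. The $m$ lifts $F(\xi^i)$ vanish on $T^m$, and we show that they span all pairwise functions that do.

**Theorem 3.1** *Every pairwise function $\Phi$ on the domains $D_v^m$ that vanishes on $T^m$ has the form*

$$\Phi(\xi^1,\dots,\xi^m)=\sum_{i=1}^m\lambda_iF(\xi^i)$$

*with constants $\lambda_i$. If $\Phi$ is valid, then all $\lambda_i\ge0$.*

**Proof.** For each active edge $e$ fix a mixed difference $\Delta_e$ with $\Delta_eF\neq0$. Let $\Delta_e^i$ denote this operation applied to the argument $\xi^i$. Applied to a pairwise function, $\Delta^i_e$ cancels the terms of all edges other than $e$. The result therefore depends only on the values of the other arguments at the two ends of $e$. By Lemma 2.1(iii) there are at least three active edges, and no vertex lies on all of them.

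We use induction on $m$. The case $m=1$ is Lemma 2.1(i). For $m>1$ and $t\in T$, the induction hypothesis gives

$$\Phi(\xi^1,\dots,\xi^{m-1},t)=\sum_{i<m}\lambda_i(t)F(\xi^i).$$

Fix $i<m$, and fix all arguments except $\xi^i$ and $\xi^m$ arbitrarily. For an active edge $e$ put $h_e=\Delta_e^i\Phi/\Delta_eF$. This is a function of $\xi^m$ that depends only on the ends of $e$, and it equals $\lambda_i$ on $T$.

For two active edges $e,e'$, the pairwise function $h_e-h_{e'}$ vanishes on $T$, so it is a multiple of $F$. Its mixed differences on a third active edge are zero, so it is the zero function. Hence all $h_e$ are the same function. Every vertex is missed by some active edge, so this function is constant. Thus $\lambda_i(t)$ is a constant $\lambda_i$.

The function $\Phi-\sum_{i<m}\lambda_iF(\xi^i)$ now vanishes whenever $\xi^m\in T$. By Lemma 2.1(i) it equals $g(\xi^1,\dots,\xi^{m-1})F(\xi^m)$ for some function $g$. Applying $\Delta_e^m$ shows that $g$ depends only on values at the ends of $e$. This holds for every active $e$, so $g$ is a constant $\lambda_m$.

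For the last statement, take a non-root for $\xi^i$ and roots for the other arguments. ∎

The theorem fails for every trivial facet, because $F(\xi^1)F(\xi^2)$ is then pairwise. For the 3-cycle inequality the roots are, after renaming values, the Boolean triples that are not all equal. In that case the theorem is a linear relative of Arrow's theorem as formulated by Kalai [9].

We use the theorem to encode Boolean variables in the choice of a lift, in the manner of the long code of Bellare, Goldreich and Sudan [3]. Let $N$ be a finite set of *bits*, with assignments $s\in\{0,1\}^N$. For $S\subseteq N$, let $D_v^S$ be the set of functions $\{0,1\}^N\to D_v$ that depend only on the bits in $S$. This set can be identified with $D_v^m$ for $m=2^{|S|}$. Constant functions are identified with elements of $D_v$.

Choose a family $\mathcal S$ of subsets of $N$ of size at most two, called *blocks*, that includes the empty set and all singletons. Give $v$ the domain $\bigcup_{S\in\mathcal S}D_v^S$. It has at most $\mu^4|\mathcal S|$ elements, where $\mu=\max_v|D_v|$. Each assignment $s$ defines the lift

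$$F_s(\xi)=F(\xi(s)).$$

For any $d\ge\mu^4|\mathcal S|$ we pad the domains to size $d$. All vectors constructed below are zero on the added values, and $F_s$ maps these values arbitrarily.

A solution is *local to $S$* if it lies in $\prod_vD_v^S$. A vector is local to $S$ if it is a linear combination of incidence vectors of such solutions. For a block $S$, let $U_S$ be the sum of $[\xi]$ over all $\xi$ local to $S$ with $\xi(s)\in T$ for every $s$. We write $U_i$ for $U_{\{i\}}$. Clearly $\langle F_s,U_S\rangle=0$. Applying Lemma 2.1(ii) to each assignment of $S$ gives

$$\text{every entry of } U_S \text{ indexed by values from } D^S \text{ is at least } 1. \tag{1}$$

**Lemma 3.1** *Let $Z$ be local to a block $S$, with $\langle F_s,Z\rangle\ge0$ for all $s$. Then $Z+CU_S$ is realizable for all sufficiently large $C$.*

**Proof.** On vectors local to $S$, the form $F_s$ depends only on the restriction $\sigma$ of $s$ to $S$, and we denote it by $F_\sigma$. Fix a root $t$ and a non-root $c$. Let $\xi^\sigma$ be the solution that equals $c$ when $s$ restricts to $\sigma$, and equals $t$ otherwise. Every $F_\sigma$ vanishes on

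$$Z'=Z-\sum_\sigma\frac{\langle F_\sigma,Z\rangle}{F(c)}[\xi^\sigma].$$

By Theorem 3.1, every linear form that vanishes on the summands of $U_S$ vanishes on $Z'$. So $Z'$ is a linear combination of these summands, and adding $CU_S$ makes all its coefficients non-negative. Finally, $Z-Z'$ is realizable. ∎

Next we represent products of bits. A *frame* consists of a vertex $v$, values $a_0,a_1\in D_v$, and assignments $b_0,b_1$ to $V\setminus\{v\}$ such that

$$\kappa=F(a_1,b_1)-F(a_1,b_0)-F(a_0,b_1)+F(a_0,b_0)>0 .$$

Since $F$ is integral, $\kappa\ge1$. Every active edge $vw$ gives an *edge frame*, in which $b_0$ and $b_1$ differ only at $w$. A frame is a *corner* if $(a_0,b_0)$, $(a_1,b_0)$ and $(a_0,b_1)$ are roots.

Fix a frame and introduce an index $*$ with $s_*=1$. For $i,j\in N\cup\{*\}$, let $A_i$ be the function $s\mapsto a_{s_i}$ and let $B_j$ be the function $s\mapsto b_{s_j}$. Define

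$$Y_{ij}=\kappa^{-1}\big([A_i,B_j]-[A_i,b_0]-[a_0,B_j]+[a_0,b_0]\big).$$

This vector exists whether or not $\{i,j\}$ is a block, and

$$\langle F_s,Y_{ij}\rangle=s_is_j. \tag{2}$$

## 4 Lower bounds

We use three known results. Here $\alpha(H)$ is the stability number of a graph $H$ with $n$ nodes, and $\theta$ is a positive integer given in the input.

**(A)** Deciding whether $\alpha(H)>\theta$ is NP-complete, and under ETH it is impossible in time $2^{o(n)}$ [8].

**(B)** For every $\eta\in(0,1)$ it is NP-hard to distinguish $\alpha(H)\le\theta$ from $\alpha(H)>n^{1-\eta}\theta$ [17]. For every constant $\rho>1$ there is a $\Delta$ such that distinguishing $\alpha(H)\le\theta$ from $\alpha(H)\ge\rho\theta$ is NP-hard for graphs of maximum degree at most $\Delta$ [1].

**(C)** There is an absolute constant $\gamma>0$ with the following property. Let $k\ge1$, and consider a non-negative matrix indexed by pairs $J,J'\subseteq\{1,\dots,n\}$. If its entry is $k$ whenever $J\cap J'=\emptyset$ and $k-1$ whenever $|J\cap J'|=1$, then its non-negative rank is at least $2^{\gamma n/k}$ [5, 6]. If, up to positive row scaling, it records the slacks of points of a polytope $K$ in inequalities valid for $K$, then $\mathrm{xc}(K)\ge2^{\gamma n/k}-1$ ([16] and [4, Theorem 1]).

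### 4.1 The lifts of finitely many facets

Let $\mathcal F$ be a finite non-empty set of non-trivial facets. Choose $F\in\mathcal F$ of largest width $\omega$, and note that $\omega\ge2$. Apply the construction of Section 3 to $F$ with an edge frame, with $N=\{1,\dots,n\}$, and without blocks of size two. Any $d\ge\mu^4(n+1)$ that is at least every domain size in $\mathcal F$ will do.

Let $q(s)=q_0+\sum_iq_is_i+\sum_{i<j}q_{ij}s_is_j$ be a non-zero integer polynomial with all $q_{ij}\ge0$. Write $\|q\|$ for the sum of the absolute values of its coefficients. Let $M$ be four times the largest value taken by a member of $\mathcal F$. Put

$$Z_q=q_0Y_{**}+\sum_iq_iY_{i*}+\sum_{i<j}q_{ij}Y_{ij},\qquad U=\sum_iU_i,\qquad x_q=Z_q+M\|q\|U.$$

**Lemma 4.1** *We have $\bar x_q\in P_d$ and $\langle F_s,x_q\rangle=q(s)$. Moreover, $\bar x_q\in R_d(\mathcal F)$ if and only if $q\ge0$ on $\{0,1\}^n$.*

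**Proof.** The vector $Z_q$ is a combination of incidence vectors with total absolute weight at most $4\|q\|$. Since $q_{ij}\ge0$, each one with negative weight is local to a singleton. So $x_q\ge0$ by (1). Equation (2) gives $\langle F_s,x_q\rangle=q(s)$, and with it the "only if" part.

Suppose that $q\ge0$, and let $\Phi$ be a lift of a member of $\mathcal F$. Then $|\langle\Phi,Z_q\rangle|\le M\|q\|$. If the non-negative integer $\langle\Phi,U\rangle$ is positive, it follows that $\langle\Phi,x_q\rangle\ge0$.

So assume $\langle\Phi,U\rangle=0$. By Theorem 3.1, on solutions local to $\{i\}$ we have

$$\Phi(\xi)=\lambda_i^0F(\xi|_{s_i=0})+\lambda_i^1F(\xi|_{s_i=1}),\qquad\lambda_i^0,\lambda_i^1\ge0 .$$

The constant solutions show that $\lambda=\lambda_i^0+\lambda_i^1$ does not depend on $i$.

We claim that $\lambda_i^0$ and $\lambda_i^1$ are not both positive. Suppose they are, and let $(c_0,c_1)$ and $(c'_0,c'_1)$ in $D_u^{\{i\}}$ be copies for $\Phi$ at some vertex $u$. Then

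$$\lambda_i^0\big(F(c_0,\zeta_0)-F(c_0',\zeta_0)\big)+\lambda_i^1\big(F(c_1,\zeta_1)-F(c_1',\zeta_1)\big)=0$$

for all $\zeta_0,\zeta_1$, so both differences are constant. Every value $c$ occurs in a root, so $\min_\zeta F(c,\zeta)=0$, and both constants are zero. Hence $c_0,c_0'$ are copies for $F$, and so are $c_1,c_1'$. It follows that $\Phi$ has width at least $\omega^2>\omega$, contrary to the choice of $F$.

By the claim there is an assignment $s$ such that $\Psi=\Phi-\lambda F_s$ vanishes on every solution local to a singleton. Hence

$$\langle\Psi,Y_{**}\rangle=\langle\Psi,Y_{i*}\rangle=0,\qquad\langle\Psi,Y_{ij}\rangle=\kappa^{-1}\Psi(A_i,B_j).$$

For an edge frame on $vw$, the vector $Y_{ij}$ does not depend on the common values of $b_0$ and $b_1$ outside $\{v,w\}$. For given $i,j$, Lemma 2.1(ii) lets us choose these values so that $(a_{s_i},b_{s_j})$ is a root. Then $\Psi(A_i,B_j)=\Phi(A_i,B_j)\ge0$. Thus $\langle\Psi,Y_{ij}\rangle\ge0$ for all $i<j$, and $\langle\Phi,x_q\rangle\ge\lambda q(s)\ge0$. ∎

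**Theorem 4.1** *Let $\mathcal F$ be a fixed finite non-empty set of non-trivial facets on $G$. Deciding whether a rational point of $P_d$ violates a lift of a member of $\mathcal F$ is strongly NP-complete. Under ETH it cannot be done in time $2^{o(d)}$ times a polynomial in the input length. Unconditionally, $\mathrm{xc}(R_d(\mathcal F))=2^{\Theta(d)}$.*

**Proof.** A violated lift is a certificate, so the problem is in NP. Given $H$ and $\theta\le n$, take

$$q(s)=\theta-\sum_is_i+\sum_{ij\in E(H)}s_is_j .$$

Its minimum is $\theta-\alpha(H)$. We can take $d=O(n)$, and the entries of $\bar x_q$ have polynomially bounded numerators and denominators. The first two statements now follow from Lemma 4.1 and (A).

For the third, take $n=\lfloor d/\mu^4\rfloor-1$ and, for $J\subseteq\{1,\dots,n\}$,

$$q_J(s)=\Big(1-\sum_{i\in J}s_i\Big)^2=1-\sum_{i\in J}s_i+2\sum_{i<j,\ i,j\in J}s_is_j .$$

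The points $\bar x_{q_J}$ lie in $R_d(\mathcal F)$. If $s$ is the indicator vector of $J'$, then $\langle F_s,x_{q_J}\rangle=(1-|J\cap J'|)^2$. So (C) with $k=1$ gives the lower bound. The upper bound holds because there are only $2^{O(d)}$ lifts. ∎

### 4.2 Enlarging the class

Now let $F$ be any non-trivial facet, with any frame. An inequality of larger width need not single out an assignment $s$, so the preceding argument no longer applies. Instead we use the fact that it must treat many of the values $A_i$ as copies.

Let $I\subseteq N$ be a non-empty set of *items*. Each item $i$ has a set of *requirements* $(z,\beta)\in N\times\{0,1\}$. Such a requirement is *broken* by $s$ if $s_i=1$ and $s_z\ne\beta$. Two distinct items *conflict* if they require opposite values of some bit, as in the conflict graphs of Feige et al. [7]. Let $\nu$ be the largest size of a set of items without conflicts.

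Make $\{i,z\}$ a block for each requirement $(z,\beta)$ of $i$, and define

$$\begin{aligned}
Q_i&=Y_{**}-Y_{i*}+CU_i, & W_{i,z,1}&=Y_{i*}-Y_{iz}+CU_{\{i,z\}},\\
O&=-Y_{**}+CU_\emptyset, & W_{i,z,0}&=Y_{iz}+CU_{\{i,z\}}.
\end{aligned}$$

By (2) and Lemma 3.1, the vectors $Q_i$ and $W_{i,z,\beta}$ are realizable for a large enough integer $C\ge2$. Up to renaming bits there are only finitely many such vectors, so $C$ depends only on $F$ and the frame. By (1), $O\ge0$.

If the frame is a corner, we may instead define

$$W_{i,z,0}=Y_{iz}+U_i+U_z, \tag{3}$$

which needs no block of size two. This vector is realizable, because $[A_i,b_0]$ and $[a_0,B_z]$ are then summands of $U_i$ and $U_z$, respectively.

For an integer $\tau\ge0$ put

$$x=\sum_{i\in I}\Big(Q_i+2\sum_{(z,\beta)}W_{i,z,\beta}\Big)+\tau O,$$

where the inner sum runs over the requirements of $i$. Then $\bar x\in P_d$. If $s$ breaks $\mathrm{br}(s)$ requirements in total, (2) gives

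$$\langle F_s,x\rangle=|I|-\tau-\sum_{i\in I}s_i+2\,\mathrm{br}(s). \tag{4}$$

**Lemma 4.2** *If $0\le\tau\le|I|-k\nu$, then $\bar x\in R_d^k$.*

**Proof.** Let $\Phi$ be valid and of width at most $k$, and write $\varphi_{ij}=\langle\Phi,Y_{ij}\rangle$. Colour each item $i$ by the class of copies containing $A_i$. If $i$ and $j$ have the same colour, then $\varphi_{iz}=\varphi_{jz}$ for every $z\in N\cup\{*\}$.

Take a maximal collection of disjoint pairs, each consisting of two conflicting items of the same colour. At most $\nu$ items of each colour remain unpaired. Hence at least $|I|-k\nu\ge\tau$ items are paired.

Consider a pair $i,j$, where $i$ requires $(z,1)$ and $j$ requires $(z,0)$. Since $\langle\Phi,U_S\rangle\ge0$ for all blocks $S$,

$$\langle\Phi,\,Q_i+Q_j+2W_{i,z,1}+2W_{j,z,0}\rangle\ \ge\ 2\varphi_{**}-\varphi_{i*}-\varphi_{j*}+2(\varphi_{i*}-\varphi_{iz})+2\varphi_{jz}\ =\ 2\varphi_{**}.$$

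Different pairs use different summands of $x$. Moreover, $\Phi$ is non-negative on every $Q_i$ and every $W_{i,z,\beta}$, since these are realizable. Together they therefore contribute at least $\tau\max(\varphi_{**},0)$ to $\langle\Phi,x\rangle$. The term $\tau O$ contributes at least $-\tau\varphi_{**}$. So $\langle\Phi,x\rangle\ge0$. ∎

This leads to our main theorem.

**Theorem 4.2** *Let $F$ be a fixed non-trivial facet on $G$.*

*(a) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish points of $P_d$ that violate a lift of $F$ from points of $R_d^k$, where $k=\lfloor d^{1-\varepsilon}\rfloor$.*

*(b) For every fixed $k$ at least the width of $F$, there is a $\delta>0$, independent of $d$, such that it is NP-hard to distinguish points of $P_d$ that violate a lift of $F$ by at least $\delta$ from points of $R_d^k$.*

**Proof.** Let $H$ and $\theta$ be given, and let $r$ be a positive integer. The items are the $r$-tuples of nodes of $H$, repetitions allowed, whose entries form a stable set. The set $N$ is the disjoint union of the items and the nodes. An item requires the value 1 at each of its entries and the value 0 at each neighbour of an entry.

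A set of items has no conflicts exactly when all their entries together form a stable set. So $\nu=\alpha(H)^r$. There are at most $1+n+n^r+n^{r+1}$ blocks, and we take $d=4\mu^4n^{r+1}$.

Put $\tau=|I|-k\theta^r$. If $\tau<0$, output any vertex of $X_d$, and otherwise output $\bar x$. For fixed $r$ this takes polynomial time, and the output has two properties.

- If $\alpha(H)\le\theta$, it lies in $R_d^k$. This is clear for $\tau<0$ and follows from Lemma 4.2 otherwise.
- If $\alpha(H)^r>k\theta^r$, then $\tau>0$, because $|I|\ge\alpha(H)^r$. Let $s$ be 1 exactly on a maximum stable set and on the tuples formed from it. No requirement is broken, so (4) gives

$$\langle F_s,x\rangle=k\theta^r-\alpha(H)^r<0. \tag{5}$$

For (a), take $\eta=\varepsilon/2$ and $r=\lceil2/\varepsilon\rceil$. Then $(r+1)(1-\varepsilon)<r(1-\eta)$, so $k\le n^{r(1-\eta)}$ for large $n$. Hence $\alpha(H)>n^{1-\eta}\theta$ implies $\alpha(H)^r>k\theta^r$, and the first part of (B) applies.

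For (b), take $r=1$ and use the second part of (B) with $\rho=2k$. If $\alpha(H)\ge2k\theta$, the value in (5) is at most $-\alpha(H)/2\le-n/(2\Delta+2)$. There are at most $(\Delta+1)n$ requirements and $\tau\le n$. So the mass of $x$ is at most $C'n$, where $C'$ depends only on $F$ and $\Delta$. Take $\delta=1/(C'(2\Delta+2))$. ∎

For fixed $G$, the validity and the width of an inequality can be checked in polynomial time. So unless P = NP, no polynomial-time routine can answer every point that violates a lift of $F$ with a violated valid inequality of width at most $d^{1-\varepsilon}$.

The counterpart for linear formulations needs no complexity assumption.

**Theorem 4.3** *For every non-trivial facet $F$ on $G$ there is a $c>0$ with the following property. Let $d\ge\mu$, let $k$ be at least the width of $F$, and let $K$ be a polytope with $R_d^k\subseteq K\subseteq R_d(F)$. Then $\mathrm{xc}(K)\ge2^{c\sqrt d/k}$. If $F$ has a corner, then $\mathrm{xc}(K)\ge2^{cd/k}$.*

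**Proof.** We use $m$ bits. In the general case take $m=\lfloor\sqrt d/\mu^2\rfloor$, and let all sets of at most two bits be blocks. If $F$ has a corner, use it as the frame, take $m=\lfloor d/(2\mu^4)\rfloor$, and use (3) without blocks of size two.

Suppose that $m\ge2k$. Then $d\ge\mu^4|\mathcal S|$ in both cases. Write $N=\{1,\dots,n\}\cup N_0$ with $|N_0|=k$ and $n=m-k\ge m/2$. For $J\subseteq\{1,\dots,n\}$ take the items $I=J\cup N_0$. Each item $i$ requires $(i,1)$, and it requires $(j,0)$ for every other item $j$. The requirement $(i,1)$ uses only the block $\{i\}$, so all vectors needed are available in the corner case too.

Any two items conflict, so $\nu=1$. Let $x_J$ be the vector obtained with $\tau=|J|=|I|-k$. By Lemma 4.2, $\bar x_J\in R_d^k\subseteq K$. The domains do not depend on $J$, and every $F_s$ is valid for $K$. If $s$ is the indicator vector of $J'\subseteq\{1,\dots,n\}$ and $p=|J\cap J'|$, then (4) gives

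$$\langle F_s,x_J\rangle=k-p+2p(p-1).$$

This equals $k$ for $p=0$ and $k-1$ for $p=1$. By (C), $\mathrm{xc}(K)\ge2^{\gamma m/(2k)}-1$.

This proves the theorem when $m/k$ exceeds a suitable constant. In the remaining cases it suffices to decrease $c$, since $K$ is a polytope of positive dimension and hence $\mathrm{xc}(K)\ge2$. ∎

## 5 The cycle and clique-cycle inequalities

Both classes of [11] are lifted from facets with two values at each vertex of an induced subgraph on $\ell\ge3$ vertices, and one value elsewhere.

For the *cycle inequality* the subgraph is a cycle. One edge asks for different values at its ends, and the others ask for equal values. The number of edges whose request fails is odd, and the slack is this number minus one. For the *clique-cycle inequality* the subgraph is a clique. If $p$ of its vertices take their second value, the slack is $(p-1)(p-2)/2$. Both are facets by [11, Theorems 4.2 and 4.4].

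**Lemma 5.1** *Both facets are non-trivial and have a corner.*

**Proof.** All edges of the subgraph are active, so the facets are non-trivial. Let $v$ be a vertex of the subgraph, with first value $a_0$ and second value $a_1$.

For the cycle, let $e,e'$ be its edges at $v$, and let $e''$ be a third edge. Every odd set of cycle edges is the failing set of a solution with value $a_0$ at $v$. Choose $b_0$ and $b_1$ so that $(a_0,b_0)$ fails only on $e$ and $(a_0,b_1)$ fails only on $e''$. Then $(a_1,b_0)$ fails only on $e'$, while $(a_1,b_1)$ fails on all three edges. This is a corner.

For the clique, let $b_0$ give the second value to exactly one vertex, and let $b_1$ give it to exactly two. The four solutions have $p=1,2,2,3$ and slacks $0,0,0,1$. ∎

**Corollary 5.1** *Fix $\ell\ge3$. Consider the $\ell$-cycle inequalities on the cycle with $\ell$ vertices, or the $\ell$-clique-cycle inequalities on the complete graph with $\ell$ vertices, for domains of size $d$.*

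*(a) Separation is strongly NP-complete, and the relaxation has extension complexity $2^{\Theta(d)}$.*

*(b) For fixed $\varepsilon\in(0,1)$, separation remains NP-hard after adding any valid inequalities of width at most $d^{1-\varepsilon}$.*

*(c) After adding any valid inequalities of width at most $k$, where $k\ge2$, every linear extended formulation has size $2^{\Omega(d/k)}$. Polynomial size therefore requires $k=\Omega(d/\log d)$.*

**Proof.** Combine Lemma 5.1 with Theorems 4.1, 4.2 and 4.3. ∎

## 6 Concluding Remarks

The 3-cycle inequalities used in the experiments of [11] are easy to enumerate for domains of size two. For domains of size $d$, describing exactly the relaxation they define takes a linear program of size $2^{\Theta(d)}$, already on one triangle. Imposing *all* valid inequalities for that triangle takes only $d^3$ extra variables. Corollary 5.1(c) determines, up to a factor $O(\log d)$, the width at which polynomial-size formulations first become possible.

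Our bounds concern the worst case with growing domains. They do not address bounded domains on growing graphs, or the practical performance of separation heuristics. Two quantitative questions remain open: whether $\sqrt d$ can be replaced by $d$ in Theorem 4.3 for facets without a corner, and whether the bound $2^{\Omega(d/k)}$ is tight when $k$ grows with $d$.

## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. "Derandomized graph products". *Computational Complexity*, 5:60–75, 1995.

[2] A. Bärmann, A. Martin, and O. Schneider. "The bipartite boolean quadric polytope with multiple-choice constraints". arXiv:2009.11674, 2020.

[3] M. Bellare, O. Goldreich, and M. Sudan. "Free bits, PCPs, and nonapproximability: towards tight results". *SIAM Journal on Computing*, 27:804–915, 1998.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. "Approximation limits of linear programs (beyond hierarchies)". arXiv:1204.0957, version of May 2014.

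[5] G. Braun and S. Pokutta. "Common information and unique disjointness". *Algorithmica*, 76:597–629, 2016.

[6] M. Braverman and A. Moitra. "An information complexity approach to extended formulations". *Proceedings of STOC*, 161–170, 2013.

[7] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. "Interactive proofs and the hardness of approximating cliques". *Journal of the ACM*, 43:268–292, 1996.

[8] R. Impagliazzo, R. Paturi, and F. Zane. "Which problems have strongly exponential complexity?". *Journal of Computer and System Sciences*, 63:512–530, 2001.

[9] G. Kalai. "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem". *Advances in Applied Mathematics*, 29:412–426, 2002.

[10] A.M.C.A. Koster. *Frequency Assignment: Models and Algorithms*. PhD thesis, Maastricht University, 1999.

[11] A.M.C.A. Koster, S.P.M. van Hoesel, and A.W.J. Kolen. "The partial constraint satisfaction problem: facets and lifting theorems". *Operations Research Letters*, 23:89–97, 1998. Our references are to the version of January 30, 1997.

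[12] A.N. Letchford. "Separating a superclass of comb inequalities in planar graphs". *Mathematics of Operations Research*, 25:443–454, 2000.

[13] S. Pironio. "Lifting Bell inequalities". *Journal of Mathematical Physics*, 46:062112, 2005.

[14] D. Sontag, D.K. Choe, and Y. Li. "Efficiently searching for frustrated cycles in MAP inference". *Proceedings of UAI*, 2012.

[15] D. Sontag and T. Jaakkola. "New outer bounds on the marginal polytope". *Advances in Neural Information Processing Systems 20*, 2007.

[16] M. Yannakakis. "Expressing combinatorial optimization problems by linear programs". *Journal of Computer and System Sciences*, 43:441–466, 1991.

[17] D. Zuckerman. "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number". *Theory of Computing*, 3:103–128, 2007.
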